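# When AIC and BIC Disagree: Why Not Sample Until They Agree?

Claude

*Autonomous unpublished manuscript*

## Abstract

In simple linear regression with a fixed sample size, no model selection rule has both the pointwise optimality of BIC and the minimax-rate optimality of AIC. We ask what happens if a disagreement between the two criteria is settled by taking more observations. Stopping at their first agreement gives a procedure that is strongly consistent, pointwise-risk adaptive and minimax-rate adaptive, even though the loss is multiplied by the number of observations actually used. Asymptotically, the expected sample size rises by 25.8% when the slope is zero and does not rise otherwise. For any finite list of linear models that includes the full model, a version of the rule has the same properties at no greater cost. In the simple model we also determine the best trade-off between cost and accuracy. If the expected sample size may be inflated by a factor $\omega$, the least worst-case risk for the slope, relative to the minimax value, is asymptotic to $2\log(1/(\omega-1))$ as $\omega\downarrow1$. Its excess over one is of exact order $\omega^{-1/2}$ as $\omega\to\infty$. The worst-case expected sample size, however, cannot be of order $n$.

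## 1 Introduction

Suppose that observations can be drawn one at a time from the model

$$Y_i=\alpha+\beta x_i+\varepsilon_i,\qquad i=1,2,\ldots,\tag{1}$$

with independent $N(0,\sigma^2)$ errors and $\sigma$ unknown. We wish to estimate $f(x_0)=\alpha+\beta x_0$ at a point $x_0\neq0$, using either model 0 (zero slope) or model 1 (unrestricted slope). The points $x_i\in[-1,1]$ are nonrandom. Writing $S_m=\sum_{i\le m}(x_i-\bar x_m)^2$, we assume $\bar x_m\to0$ and $S_m/m\to v>0$. Put $h=x_0^2/v$.

### 1.1 The conflict

Let $\hat\beta_m$ and $s_m^2$ be the usual estimators based on $m$ observations, and let $F_m=S_m\hat\beta_m^2/s_m^2$. In the form used by Yang (2004), AIC takes model 1 when $F_m>2$, and BIC does so when $F_m>\log m$.

Yang showed that BIC is *pointwise-risk adaptive*: at each fixed $f$ it is asymptotically as accurate as the better model. AIC is *minimax-rate adaptive*: its maximal risk at sample size $n$ is of order $1/n$. His Theorem 3 states that no selection rule is both. He then asked what should be done when the two criteria disagree, and recommended combining the models.

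### 1.2 The agreement rule

An experimenter might instead collect more data. Starting with $n\geq 8$ observations, let

$$N=\inf\{m\ge n:\ F_m\le\lambda\ \text{ or }\ F_m>\log m\},\tag{2}$$

and fit the model that BIC selects at time $N$. For $\lambda=2$, this is the first time that AIC and BIC agree. We call (2) the *agreement rule*.

Extra observations make any estimator better, so we charge for all of them through the risk

$$R_n(f)=\sigma^{-2}E\left[N\big(\hat f(x_0)-f(x_0)\big)^2\right].\tag{3}$$

A procedure with bounded risk (3) must be as accurate, up to a constant, as its realized sample size allows. Can it also have the pointwise properties of BIC? If so, how many observations does it need?

Section 2 reviews the literature and gives a motivating calculation. Section 3 analyzes the agreement rule, Section 4 treats the best possible trade-off, and Section 5 concludes.

## 2 Existing results and a motivating calculation

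### 2.1 What is known?

For a fixed sample size, Yang (2005) proved that consistent selection rules out the minimax rate. Leeb and Pötscher (2008) obtained the same conclusion for general sparse estimators. The adaptive criteria of Yang (2004), Ing (2007), Liu and Yang (2011) and Ding, Tarokh and Yang (2018) share pointwise properties of AIC and BIC, and remain subject to this obstruction.

The closest positive results come from switching. Van Erven, Grünwald and de Rooij (2012) reconcile consistency with optimal *cumulative* risk. For the risk at a given sample size, van der Pas and Grünwald (2018) obtain strong consistency with a loss of a factor $\log\log n$. Kirichenko and Grünwald (2020) normalize the loss by a function of a random sample size, as we do in (3). They let an adversary choose the stopping time, and show that the minimax rate for a normal mean then becomes $(\log\log n)/n$. Here the statistician chooses the stopping time. The benchmark stays at $1/n$, and we attain it with no diverging factor.

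Our tools come from sequential analysis; see Siegmund (1985). Continuing to sample while a statistic lies between two boundaries goes back to Wald (1947). The critical role of the constant 1 for square-root boundaries is known from the exit problems of Breiman (1967) and Shepp (1967). Sequential versions of shrinkage and of adaptation to smoothness were studied by Ghosh, Nickerson and Sen (1987) and Efromovich (1995). We know of no earlier use of a stopping rule to obtain both of Yang's properties.

### 2.2 How long does a disagreement last?

When $\beta=0$, the process $F_{\lfloor nt\rfloor}$ converges to $B(t)^2/t$, where $B$ is a standard Brownian motion. For later use let $B$ be $d$-dimensional, and set

$$T=\inf\{t\ge1:|B(t)|^2\le\lambda dt\}.$$

This time is finite almost surely, because $e^{-s/2}B(e^s)$ is ergodic. If $ET<\infty$, Wald's identity gives $E|B(T)|^2=d\,ET$. Also $\lambda dT-|B(T)|^2=(\lambda d-|B(1)|^2)_+$. Hence

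$$(\lambda-1)d\,ET=E(\lambda d-\chi_d^2)_+.$$

For $\lambda\le1$ this is impossible, so $ET=\infty$. For $\lambda>1$, a finite $ET$ must equal

$$c_d(\lambda)=1+\frac{E(\chi^2_d/d-\lambda)_+}{\lambda-1}.\tag{4}$$

Jensen's inequality gives $c_d(2)\le c_1(2)=1.2578\ldots$. This suggests that the AIC cutoff makes disagreements cheap to settle.

Our main points are these:

1. The agreement rule has the strengths of both AIC and BIC (Theorems 1 and 2).
2. An arbitrarily small positive sampling overhead suffices, but a vanishing one does not (Theorem 3).
3. With a larger overhead, a consistent rule can come arbitrarily close to the minimax *constant*, at a rate that we determine (Theorem 3).
4. A conflict remains for the worst-case sampling cost (Theorem 4).

## 3 Theoretical properties of the agreement rule

**Definition 1.** A *sequential selection procedure* specifies, for each $n$, an almost surely finite stopping time $N\ge n$ and a model chosen at time $N$. Randomization is allowed, and $\hat f$ is the least squares fit in the chosen model. The procedure is *pointwise-risk adaptive* if $R_n(f)\to1$ when $\beta=0$ and $R_n(f)\to1+h$ when $\beta\neq0$. It is *minimax-rate adaptive* if $\limsup_n\sup_{f,\sigma}R_n(f)<\infty$.

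For $N\equiv n$ these are Yang's notions, and sequential sampling does not lower the minimax benchmarks. To see this, take $\sigma=1$ and give $\alpha,\beta$ independent $N(0,a)$ priors, as in Wolfowitz (1950). The posterior does not depend on the stopping rule. As $a\to\infty$, the posterior variance of $f(x_0)$ at time $m$, multiplied by $m$, tends to $1+m(x_0-\bar x_m)^2/S_m$ uniformly in $m\ge n$. So every stopping time and estimator have maximal risk at least $1+h+o(1)$ over model 1. The same argument gives the bound 1 over model 0.

### 3.1 A general setting and two lemmas

Let $Y_i=z_i'\theta+\varepsilon_i$, where the $z_i\in\mathbb R^p$ are bounded. Put $G_m=\sum_{i\le m}z_iz_i'$, and assume that $G_m/m$ has a positive definite limit. The candidate models are finitely many subspaces $V\subset\mathbb R^p$, one of which is $\mathbb R^p$.

Let $\hat\theta_m$ and $s_m^2$ be the full-model estimators, and put $\|u\|_m^2=u'G_mu$. The excess residual sum of squares of $V$ is

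$$D_m(V)=\min_{u\in V}\|\hat\theta_m-u\|_m^2.$$

BIC selects the model $\hat V_m$ minimizing $D_m(V)+s_m^2\dim(V)\log m$, with ties going to the smaller dimension. The agreement rule stops at

$$N=\inf\{m\ge n:\ D_m(\hat V_m)\le\lambda s_m^2(p-\dim\hat V_m)\}$$

and reports the least squares estimator $\tilde\theta$ in $\hat V_N$. For $\lambda=2$, it stops once AIC rates the BIC model at least as highly as the full model. In model (1) it is exactly (2).

By scale equivariance we take $\sigma=1$ in all proofs. We assume $n\ge n_0\geq 8$, with $n_0$ large enough that $cmI\le G_m\le CmI$ for $m\ge n_0$. The positive constants $c,C$ may change from line to line. They do not depend on $n$ or, unless stated, on $\theta$.

Let $m_j=2^jn$ and $I_j=[m_j,m_{j+1})$ for $j\geq0$. Define

$$\xi_m=\|\hat\theta_m-\theta\|_m,\qquad \xi_j^*=\max_{m\in I_j}\xi_m,\qquad s^*=\sup_{m\ge n}s_m,$$

and let $\Omega_j$ be the event that $1/2\le s_m^2\le2$ for all $m\ge m_j$. Lévy's maximal inequality and chi-square tail bounds give

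$$P(\xi_j^*>r)+P(s^*>r)\le Ce^{-cr^2},\qquad P(\Omega_j^c)\le Ce^{-cm_j}.\tag{5}$$

Summing such bounds also gives, as $n\to\infty$,

$$\sup_{m\ge n}|s_m-1|\to0,\qquad \sup_{m\ge n}\xi_m/\sqrt{\log m}\to0\quad\text{in probability.}\tag{6}$$

The variables in (5) and (6) depend only on the errors and the design.

**Lemma 1.** *For each $\eta>0$ there are $C$ and $\rho<1$ such that, for any $k$ distinct indices $j$, the probability that $\xi_{m_j}>\eta$ at all of them is at most $C\rho^k$.*

**Proof of Lemma 1:** By keeping a fixed fraction of the indices, we may assume that consecutive times $m<m'$ satisfy $G_m\le G_{m'}/4$. Put $U_m=G_m^{-1/2}\sum_{i\le m}z_i\varepsilon_i$, so that $\xi_m=|U_m|$. Then $U_{m'}=\Gamma U_m+\zeta$, where $\|\Gamma\|\le1/2$ and $\zeta\sim N(0,I-\Gamma\Gamma')$ is independent of the past. Thus, for some $q\in(0,1)$, the conditional probability of $|U_{m'}|\le\eta$ is at least $q$ whenever $|U_m|^2\le4p$.

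Let $\psi(u)=1+q|u|^2/(4p)$. Given the past, with $U_m=u$,

$$E\big[\psi(U_{m'});|U_{m'}|>\eta\big]\le1-q1_{\{|u|^2\le4p\}}+\frac q{4p}\Big(\frac{|u|^2}4+p\Big)\le\frac{1+q/2}{1+q}\,\psi(u).$$

The last step is checked separately for $|u|^2\le4p$ and $|u|^2>4p$. Iterate and use $\psi\ge1$. ∎

**Lemma 2.** *Let $M_m$ be centered Gaussian vectors with independent increments. Suppose that $\ell_m=E|M_m|^2$ has bounded increments and that $\ell_m/m$ has a positive limit. For $\mu>1$, let $\kappa_n=\inf\{m\ge n:|M_m|^2\le\mu\ell_m\}$. Then there is $\eta>0$ such that $E\kappa_n^{1+\eta}\le Cn^{1+\eta}$ for all large $n$.*

**Proof of Lemma 2:** Put $\mu'=(1+\mu)/2$, $\eta=\min\{1/4,(\mu'-1)/50\}$ and

$$\Lambda_m=\ell_m^\eta(|M_m|^2-\mu'\ell_m)+\eta\,\ell_m^{\eta-1}|M_m|^4.$$

Write $Q=|M_m|^2/\ell_m$ and $\Delta=\ell_{m+1}-\ell_m$, and let $E_m$ denote expectation given the process up to time $m$. We have

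$$E_m|M_{m+1}|^2=|M_m|^2+\Delta,\qquad E_m|M_{m+1}|^4\le|M_m|^4+6|M_m|^2\Delta+3\Delta^2.$$

Since $\Delta/\ell_m\to0$, for large $m$ it follows that

$$E_m\Lambda_{m+1}-\Lambda_m\le\ell_m^\eta\Delta\left[1-\mu'+\eta(7Q-Q^2/2)+o(1)\right],$$

with a nonrandom $o(1)$. As $7Q-Q^2/2\le25$, the bracket is at most $-(\mu'-1)/2+o(1)$.

On $\{\kappa_n>m\}$, $m\ge n$, we have $\Lambda_m>0$. For $\Lambda_{m+1}$ to be negative we then need $|M_{m+1}-M_m|\ge c\sqrt{\ell_m}$, which has probability at most $C\Delta^2/\ell_m^2$. The negative part of $\Lambda_{m+1}$ is at most $\mu'\ell_{m+1}^{1+\eta}$, so its conditional mean is $o(1)\ell_m^\eta\Delta$. Therefore $E_m\Lambda_{m+1}^+\le\Lambda_m^+-c\ell_m^\eta\Delta$ on this event. Summing,

$$E\sum_{n\le m<\kappa_n}\ell_m^\eta(\ell_{m+1}-\ell_m)\le CE\Lambda_n^+\le Cn^{1+\eta}.$$

The sum is at least $c(\ell_{\kappa_n}^{1+\eta}-\ell_n^{1+\eta})$. ∎

### 3.2 The worst-case risk

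**Theorem 1.** *For every $\lambda>0$, the agreement rule stops almost surely, and for every $q\ge1$,*

$$\sup_{n\ge n_0}\ \sup_{\theta,\sigma}\ E\big(\sqrt N\,|\tilde\theta-\theta|/\sigma\big)^q<\infty.$$

The stopping condition controls the bias from selection. The difficulty is the noise: by the law of the iterated logarithm, $\xi_m$ is unbounded along almost every path. We show that $N$ is concentrated on a bounded number of dyadic blocks, uniformly in $\theta$.

**Proof of Theorem 1:** At the stopping time, $\|\tilde\theta-\theta\|_N\le\xi_N+\sqrt{\lambda p}\,s^*$. By (5) and the Cauchy–Schwarz inequality, it suffices to prove that $N<\infty$ almost surely and

$$\sum_jP(N\in I_j)^{1/2}\le C.\tag{7}$$

Let $u_j(V)=m_j\operatorname{dist}(\theta,V)^2$ and $y_j(V)=u_j(V)/\log m_j$. For $m\in I_j$,

$$c\sqrt{u_j(V)}-\xi_m\le\sqrt{D_m(V)}\le C\sqrt{u_j(V)}+\xi_m.\tag{8}$$

Let $K_j$ be the minimum of $2^j$ and the numbers $\max(a,1/a)$, where $a$ ranges over the nonzero values of $u_j(V)$ and $y_j(V)$. Each nonzero sequence grows by a factor of at least $3/2$ per step, so $\sum_j1/K_j\le C$.

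Fix a large constant $K$. At most $CK$ indices have $K_j\le K$, so they make a bounded contribution to (7). At any other index, each model is one of three kinds:

- *near*: $u_j\le1/K_j$;
- *intermediate*: $u_j\ge K_j$ and $y_j\le1/K_j$;
- *far*: $y_j\ge K_j$.

The full model is near. Let $k$ be the least dimension of a near model.

*Case I: some intermediate model $V'$ has dimension less than $k$.* On $\Omega_j\cap\{\xi_j^*\le K_j^{1/4}\}$, for all $m\in I_j$, (8) gives

$$D_m(V')\le Cu_j(V')\le CK^{-1}\log m<s_m^2\log m.$$

So BIC prefers $V'$ to every near model, and $\hat V_m$ is not near. By (8) again, $D_m(\hat V_m)\ge cK_j>2\lambda p$, and the rule cannot stop in $I_j$. Hence $P(N\in I_j)\le Ce^{-c\sqrt{K_j}}\le C/K_j^2$. These indices also make a bounded contribution to (7).

*Case II: there is no such model.* Put $\eta=\sqrt{\lambda/8}$, and consider time $m=m_j$ on the event $\Omega_j\cap\{\xi_{m_j}\le\eta\}$. By (8), near models have $D_m\le\lambda/2$, intermediate models have $D_m>\lambda/2$, and far models have $D_m>\lambda/2+2p\log m$. So a near model of dimension $k$ beats every model that is not near. Thus $\hat V_m$ is near, the stopping condition holds, and $N\le m_j$.

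List the Case II indices as $j_1<j_2<\cdots$. Apply Lemma 1 to the $j_i$ with $l/2\le i\le l$, and (5) to the first of them. This gives $P(N>m_{j_l})\le Ce^{-cl}$, which also bounds $P(N\in I_{j_{l+1}})$. So (7) holds. For fixed $\theta$, all large $j$ fall under Case II, and hence $N<\infty$ almost surely. ∎

### 3.3 Pointwise behavior and the sampling cost

Fix $\theta$. Assume that, among the candidates containing $\theta$, there is a unique one $V_0$ of least dimension. This is automatic for nested lists and for all-subset selection. Put $d=p-\dim V_0$, and let $\hat\theta^0_m$ be the least squares estimator in $V_0$.

**Theorem 2.** *For every $\lambda>0$, the agreement rule has the following properties as $n\to\infty$.*

1. *Almost surely, $\hat V_N=V_0$ for all large $n$.*
2. *$\sqrt N(\tilde\theta-\theta)$ has the same limiting distribution and moments as $\sqrt n(\hat\theta^0_n-\theta)$.*
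3. *$EN/n\to1$ if $d=0$. If $d\ge1$, then $EN/n\to c_d(\lambda)$ for $\lambda>1$, and $EN/n\to\infty$ for $\lambda\le1$.*

**Corollary 1.** *In model (1), sampling until AIC and BIC agree is strongly consistent, pointwise-risk adaptive and minimax-rate adaptive. Moreover, $EN/n\to1.2578\ldots$ if $\beta=0$, and $EN/n\to1$ if $\beta\ne0$.*

**Proof of Theorem 2:** Constants may now depend on $\theta$. Fix a small $\eta_1>0$, and call $m$ *bad* if $\theta\notin\hat V_m$ or $s_m^2<1-\eta_1$. Comparison with the full model gives $D_m(\hat V_m)\le ps_m^2\log m$. With (8) and chi-square tail bounds, this shows $P(m\text{ is bad})\le Ce^{-cm}$. So the last bad time $L$ (zero if there is none) satisfies $P(L\ge l)\le Ce^{-cl}$.

A correct model other than $V_0$ can be selected only if $D_m(V_0)\ge s_m^2\log m$. Since $D_m(V_0)\le\xi_m^2$, (6) gives $P(\hat V_m=V_0\text{ for all }m\ge n)\to1$. This proves part 1. It also shows $P(N=\tau)\to1$, where

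$$\tau=\inf\{m\ge n:D_m(V_0)\le\lambda ds_m^2\}.$$

This time is finite almost surely, by Lemma 1 and (5).

The event $\{\tau=m\}$ is determined by the residual vector of model $V_0$ at time $m$, which is independent of $\hat\theta_m^0$. Thus the law of $\sqrt\tau(\hat\theta_\tau^0-\theta)$ is a mixture of the laws of $\sqrt m(\hat\theta_m^0-\theta)$, $m\ge n$. This gives the limiting distribution in part 2, and Theorem 1 gives convergence of moments.

If $d=0$, then $N\le\max(n,L+1)$, so $EN/n\to1$. Suppose $d\ge1$. Let $P_m$ be the projection matrix of $V_0$, and let $J_m$ hold the values of $d$ further regressors that complete $V_0$ to the full model. Put

$$M_m=J_m'(I-P_m)(Y_1,\ldots,Y_m)',\qquad H_m=J_m'(I-P_m)J_m.$$

Then $D_m(V_0)=M_m'H_m^{-1}M_m$, and we may normalize the regressors so that $H_m/m\to I_d$.

For $l\le m$, the columns of $(I-P_l)J_l$, padded with zeros, are annihilated by $P_m$. Hence $\operatorname{Cov}(M_l,M_m)=H_l$, so $M_m$ has independent Gaussian increments. The increments of $H_m$ are bounded, because the regressors and the coefficients of the regression of $J_m$ on $V_0$ are bounded.

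By Donsker's theorem and (6), $D_{\lfloor nt\rfloor}(V_0)/s^2_{\lfloor nt\rfloor}$ converges weakly to $|B(t)|^2/t$, locally uniformly on $[1,\infty)$. The limit almost surely crosses a positive level immediately after reaching it. Therefore $\tau/n$ and $N/n$ converge in distribution to the time $T$ of Section 2.2. For $\lambda\le1$, Fatou's lemma finishes the proof.

For $\lambda>1$, choose $\mu$ and $\eta_1$ with $1<\mu<\lambda(1-\eta_1)$. If $m$ is large, is not bad, and satisfies $|M_m|^2\le\mu\operatorname{tr}H_m$, then

$$D_m(V_0)\le\lambda ds_m^2<s_m^2\log m.$$

At such a time $\hat V_m=V_0$ and the stopping condition holds. So both $N$ and $\tau$ are at most $\kappa_{\max(n,L+1)}$. Apply Lemma 2 and Hölder's inequality on each event $\{L=l\}$, $l\ge n$, and sum using the exponential tail of $L$. For some $\eta'>0$ we obtain

$$EN^{1+\eta'}+E\tau^{1+\eta'}\le Cn^{1+\eta'}.\tag{9}$$

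Thus $EN/n$ and $E\tau/n$ converge to $ET<\infty$, which is given by (4). ∎

### 3.4 Remarks on the two theorems

1. With $\lambda=2$, the limiting overhead is at most 25.8% for every list. Started at $\lfloor n/1.26\rfloor$, the rule has both kinds of optimality and, at each fixed $\theta$ as in Theorem 2, eventually uses fewer than $n$ observations on average.

2. Since $N\ge n$, the ordinary mean squared error is also uniformly $O(\sigma^2/n)$.

3. Section 4 of Yang (2004) derives a cutoff tending to 1 by comparing the risks of the two models. This is exactly the value of $\lambda$ at which the limiting cost becomes infinite.

4. By Theorem 1 and (5), a ball of radius $Cs_N/\sqrt N$ about $\tilde\theta$ has any prescribed asymptotic coverage, uniformly in $\theta$, if $C$ is large enough. For a fixed sample size, honest confidence sets containing a sparse estimator cannot shrink at this rate (Pötscher (2009)).

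## 4 What is the least price of sharing the strengths?

We return to model (1) with $\sigma=1$. Call a procedure *invariant* if its stopping time and selection are unchanged when a constant is added to all responses. Let $A$ be the event that model 1 is selected.

An invariant procedure depends on the data only through $\tilde Y_m=\sqrt{(m-1)/m}\,(Y_m-\bar Y_{m-1})$, $m\ge2$. With $\tilde x_m$ defined likewise, these are independent $N(\beta\tilde x_m,1)$ variables, and $S_m=\sum_{i\le m}\tilde x_i^2$ and $S_m\hat\beta_m=\sum_{i\le m}\tilde x_i\tilde Y_i$. Put $t_m=S_m/S_n$ and $\gamma=\beta\sqrt{S_n}$. We can then write

$$S_m\hat\beta_m/\sqrt{S_n}=X(t_m),\qquad X(t)=B(t)+\gamma t,$$

for a standard Brownian motion $B$. Here $t_m=(1+o(1))m/n$ uniformly in $m\ge n$, and $t_{m+1}-t_m\le4/S_n$. The likelihood ratio of $P_\gamma$ to $P_0$ at time $m$ is $\exp\{\gamma X(t_m)-\gamma^2t_m/2\}$.

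The estimation error is $\bar\varepsilon_N+(x_0-\bar x_N)(\hat\beta_N1_A-\beta)$, and $\bar\varepsilon_m$ is independent of $\tilde Y_2,\ldots,\tilde Y_m$. With $Z_m=B(t_m)/\sqrt{t_m}$, it follows that

$$R_n(f)=1+(h+o(1))\,r_n(\gamma),\qquad r_n(\gamma)=E_\gamma[\gamma^2t_N;A^c]+E_\gamma[Z_N^2;A],\tag{10}$$

where the $o(1)$ is uniform. So $r_n$ is the risk for the slope, and its minimax value is 1. Below, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

### 4.1 The trade-off between cost and accuracy

**Definition 2.** For $\omega\ge1$, let $r^*(\omega)$ be the infimum of $\limsup_n\sup_\gamma r_n(\gamma)$ over all invariant, consistent procedures that satisfy $\limsup_nEN/n\le\omega$ at every fixed $\beta$.

**Theorem 3.**

1. *We have $r^*(1)=\infty$ and $r^*(\omega)<\infty$ for all $\omega>1$. As $\omega\downarrow1$,*
$$r^*(\omega)\sim2\log\frac1{\omega-1}.$$
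2. *There is an absolute constant $C$ such that, for all $\omega\ge2$,*
$$1+\frac1{8\sqrt\omega}\le r^*(\omega)\le1+\frac C{\sqrt\omega}.$$

*The upper bounds are attained by pointwise-risk adaptive procedures that do not use the value of $\sigma$. In part 1, the agreement rule with a suitable $\lambda$ suffices.*

**Remarks:**

1. The logarithm in part 1 has the same origin as the price of doing well at a point in Bickel (1983) and Brown and Low (1996). The constraint here is on the sample size.
2. The rule for part 2 randomizes the time at which it begins to accept model 0. Starting times at which a given slope is hard to estimate are offset by those at which it is better ignored. Averaging over sample sizes also underlies the cumulative risk results of van Erven et al. (2012).

Both upper bounds use procedures of the form $N=\min(\tau,\nu)$ and $A=\{\nu\le\tau\}$, where $\nu=\inf\{m\ge n:F_m>\log m\}$. We need two choices of $\tau$, each with a Brownian counterpart $T$.

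**(a)** For $\lambda>1$, let $\tau=\inf\{m\ge n:F_m\le\lambda\}$ and $T=\inf\{t\ge1:X(t)^2\le\lambda t\}$.

**(b)** Given $W>1$ and $b>W^2$, draw $w$ uniformly from $[1,W]$. Let $\tau$ be the first $m$ such that either $w^2n<m<bn$ and $\hat\beta_{m-1}\hat\beta_m\le0$, or $m\ge bn$ and $F_m\le2$. Let $T$ be the first zero of $X$ in $[w^2,b]$ if there is one, and $\inf\{t\ge b:X(t)^2\le2t\}$ otherwise.

**Lemma 3.** *Both procedures are consistent and pointwise-risk adaptive. With $g(\gamma)=E_\gamma[\gamma^2T-1;T<\infty]$,*

$$\limsup_n\sup_\gamma r_n(\gamma)\le1+\max\Big\{0,\ \sup_{\gamma>0}g(\gamma)\Big\}.$$

**Proof of Lemma 3:** By symmetry and passage to subsequences, it suffices to bound $r_n(\gamma_n)$ when $0\le\gamma_n\to\gamma\in[0,\infty]$. For $\gamma<\infty$, $t_\tau$ converges in distribution to $T$ on $[1,\infty]$, by the crossing argument used for Theorem 2.

*The first term of (10).* For any drift $\gamma>0$ and $u>a\ge0$,

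$$P_\gamma\big(X(t)\le a\sqrt t\text{ for some }t\ge u^2/\gamma^2\big)\le2\bar\Phi(u-a).\tag{11}$$

Indeed, with $t_0=u^2/\gamma^2$, the event implies $\inf_{t\ge t_0}B(t)/t\le-(u-a)/\sqrt{t_0}$. Time inversion and the reflection principle give the bound.

Let $U_n=\gamma_n\sqrt{t_\tau}$ if $\tau<\infty$, and $U_n=0$ otherwise. At a finite $\tau$, either $X(t_\tau)\le s^*\sqrt{\lambda t_\tau}$, with $\lambda=2$ in (b), or $X$ has a zero in $[t_\tau/4,t_\tau]$. Hence

$$P(U_n>u)\le P(\sqrt\lambda\,s^*>u/4)+2\bar\Phi(u/4)\le Ce^{-cu^2}.$$

So $U_n^2$ is uniformly integrable, and $EU_n^2\to E_\gamma[\gamma^2T;T<\infty]$ when $\gamma<\infty$. (For $\gamma=0$, use that $T<\infty$ almost surely.) When $\gamma=\infty$, we get $EU_n^2\to0$, because $U_n$ is either zero or at least $\gamma_n$. The first term of (10) is at most $EU_n^2$.

*The second term of (10).* We have $s_m\sqrt{F_m}=|\beta\sqrt{S_m}+Z_m|$ and $|Z_m|\le\xi_m$. Put $y_j=\beta^2m_j/\log m_j$, and let $K$ be a large constant. If $y_j\le1/K$, then (5) gives $P(\nu\in I_j)\le Cm_j^{-c}$. If $j\geq1$ and $y_{j-1}\ge K$, then

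$$P(\nu\in I_j)\le P(F_{m_{j-1}}\le\log m_{j-1})\le Ce^{-cy_{j-1}}+Ce^{-cm_{j-1}}.$$

Only a bounded number of indices remain. As in (7), we conclude that $E[Z_\nu^4;\nu<\infty]\le C$ uniformly in $\beta$. We also get

$$P_0(\nu<\infty)\le Cn^{-c}.\tag{12}$$

So the second term tends to zero along indices where $\gamma_n=0$.

Otherwise, let $m^*$ be the least $m\ge n$ with $\beta^2vm\ge\log m$, where $\beta=\gamma_n/\sqrt{S_n}$. By (6), uniformly in $m\ge n$,

$$\sqrt{F_m/\log m}=(1+o_P(1))\sqrt{\beta^2vm/\log m}+o_P(1).$$

Hence $\nu/m^*\to1$ in probability. Kolmogorov's inequality then gives $Z_\nu-Z_{m^*}\to0$ in probability, as in Anscombe (1952). By uniform integrability,

$$E[Z_\nu^2;A]=E[Z_{m^*}^2;A]+o(1)\le1+o(1).$$

This settles the case $\gamma=\infty$.

If $\gamma<\infty$, then $m^*/n\to\infty$. For any fixed $K>1$, it follows that $A\subset\{\tau>Kn\}$ up to an event of vanishing probability. Also, $Z_{m^*}$ differs by $o(1)$ in $L^2$ from $(B(t_{m^*})-B(t_{\lfloor Kn\rfloor}))/\sqrt{t_{m^*}}$, which is independent of $\{\tau>Kn\}$. The limit superior of the second term is therefore at most $P_\gamma(T\ge K)$. Letting $K\to\infty$ gives

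$$\limsup_n r_n(\gamma_n)\le E_\gamma[\gamma^2T;T<\infty]+P_\gamma(T=\infty)=1+g(\gamma).$$

Since $g(0)=-1$, we have $r_n(0)\to0$, and (12) gives $P_0(A)\to0$. For fixed $\beta\ne0$, $P(\nu=n)\to1$, so $P(A)\to1$ and the bounds above give $r_n\to1$. ∎

**Proof of Theorem 3:** For fixed $\beta\ne0$, both procedures satisfy $N\le\nu\leq\max(n,L+1)$, with $L$ as in Theorem 2. So their cost needs checking only at $\beta=0$.

*Upper bound in part 1.* Use (a) with $\lambda=\max\{3,2\log(1/(\omega-1))\}$. Since $P(\chi_1^2>y)\le e^{-y/2}$,

$$c_1(\lambda)\le1+\frac{2e^{-\lambda/2}}{\lambda-1}\le\omega.$$

By (11), the variable equal to $\gamma\sqrt T$ on $\{T<\infty\}$ and zero elsewhere is stochastically smaller than $\sqrt\lambda+|N(0,1)|$. Lemma 3 now gives $r^*(\omega)\le1+(\sqrt\lambda+1)^2$.

*Lower bound in part 1.* Take any procedure allowed by Definition 2. Fix $\eta>0$, and let $H=A^c\cap\{N\le(1+\eta)n\}$. Markov's inequality and consistency give $P_0(H^c)\le(\omega-1)/\eta+o(1)$.

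Choose $z>0$ with $\bar\Phi(z)>(\omega-1)/\eta$. The Neyman–Pearson lemma, applied to the first $\lfloor(1+\eta)n\rfloor$ observations, gives $P_\gamma(H)\ge\Phi(z-\gamma\sqrt{1+\eta})-o(1)$ for $\gamma>0$. Since $r_n(\gamma)\ge\gamma^2P_\gamma(H)$, the choice $\gamma=z/(1+\eta)$ yields

$$r^*(\omega)\ge\frac{z^2}{(1+\eta)^2}\,\Phi\Big(z-\frac z{\sqrt{1+\eta}}\Big).$$

At $\omega=1$, $z$ can be arbitrarily large. As $\omega\downarrow1$, we can take $z^2\sim2\log(1/(\omega-1))$. Finally let $\eta\downarrow0$.

*Upper bound in part 2.* Use (b) with $b=KW^2$, where $K\ge4$ is an absolute constant chosen below. Fix $\gamma>0$ and condition on $w$. Let $T_0$ be the first zero of $X$ after $w^2$.

By the arcsine law, $T_0/w^2$ has density $1/(\pi t\sqrt{t-1})$ on $t>1$ under $P_0$. The likelihood ratio at $T_0$ is $e^{-\gamma^2T_0/2}$. Integration gives $E_\gamma[\gamma^2T_0;T_0<\infty]=2\gamma w\varphi(\gamma w)$, and time inversion gives $P_\gamma(T_0<\infty)=2\bar\Phi(\gamma w)$. Therefore

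$$E_\gamma[\gamma^2T_0-1;T_0<\infty]=-\frac{\partial}{\partial w}\big\{2w\bar\Phi(\gamma w)\big\}.\tag{13}$$

We have $T=T_0$ when $T_0\le b$, and $b\le T\le T_0$ otherwise. So replacing $T_0$ by $T$ increases the left side of (13) by at most

$$E_\gamma[\gamma^2T;\,T_0>b,\,T<\infty]\le P_0(T_0>b)\sup_{u\ge\gamma\sqrt b}u^2e^{\sqrt2u-u^2/2}.$$

Here we changed measure and used $|X(T)|\le\sqrt{2T}$. The arcsine law gives $P_0(T_0>b)\le K^{-1/2}$. Also, $u^2e^{\sqrt2u-u^2/2}\le C_0\bar\Phi(u/2)$ for all $u\ge0$, with $C_0$ absolute. Taking $K=\max(4,C_0^2/4)$ makes the increase at most $2\bar\Phi(\gamma W)$. Averaging over $w$,

$$g(\gamma)\le\frac{2\bar\Phi(\gamma)-2W\bar\Phi(\gamma W)}{W-1}+2\bar\Phi(\gamma W)\le\frac1{W-1}.$$

Since $N\le\inf\{m\ge bn:F_m\le2\}$, the proof of Theorem 2 gives $\limsup E_0N/n\le1.26KW^2$. For large $\omega$, take $W=\sqrt{\omega/(1.26K)}$. The remaining bounded range of $\omega\ge2$ is covered by part 1.

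*Lower bound in part 2.* For $0<\vartheta<1$, give $\gamma$ the prior density

$$\pi(\gamma)=\frac{(1+2\gamma^2)e^{-\gamma^2/2}-\vartheta e^{-\omega\gamma^2}}{\sqrt{2\pi}\,D},\qquad D=3-\frac{\vartheta}{\sqrt{2\omega}}<3.$$

It is positive, and $(\log\pi)''\ge-M$ for some $M>0$ not depending on $n$. At time $N$, the posterior density is proportional to $\pi(\gamma)e^{\gamma X(t_N)-\gamma^2t_N/2}$. Its Fisher information for location is at most $t_N+M$, so its variance is at least $1/(t_N+M)$.

Since $Z_N^2=t_N(X(t_N)/t_N-\gamma)^2$, we obtain under the joint law

$$E_\pi[Z_N^2;A]\ge E_\pi\Big[\frac{t_N}{t_N+M};A\Big]=P_\pi(A)-o(1).$$

For the last step, note that $P_\gamma(A,t_N\le K)\le e^{\gamma^2K/2}P_0(A)^{1/2}\to0$ for fixed $\gamma$ and $K$. Apply dominated convergence and then let $K\to\infty$.

Changing measure on $A^c$ in (10) now gives

$$\int r_n\,d\pi\ge1+E_0\big[\Psi(t_N,X(t_N));A^c\big]-o(1),\tag{14}$$

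where, by the symmetry of $\pi$,

$$\Psi(t,x)=\int(\gamma^2t-1)\cosh(\gamma x)\,e^{-\gamma^2t/2}\,\pi(\gamma)\,d\gamma.$$

The factors $\gamma^2t-1$ and $\cosh(\gamma x)-\cosh(x/\sqrt t)$ have a nonnegative product. Hence $\Psi(t,x)\ge\cosh(x/\sqrt t)\Psi(t,0)$. Gaussian integration gives

$$D\,\Psi(t,0)=\frac{3(t-1)}{(t+1)^{5/2}}+\frac{2\omega\vartheta}{(t+2\omega)^{3/2}}.$$

Thus $\Psi(t,x)\ge\frac23\omega\vartheta(t+2\omega)^{-3/2}$ for all $t\ge1$ and all $x$. This lower bound is bounded, convex and decreasing in $t$. Using $P_0(A)\to0$, Jensen's inequality and $\limsup E_0t_N\le\omega$ in (14), we get

$$r^*(\omega)\ge1+\frac{2\vartheta}{9\sqrt{3\omega}}.$$

Let $\vartheta\uparrow1$, and note that $2/(9\sqrt3)>1/8$. ∎

### 4.2 What remains of the conflict?

The cost in Theorems 2 and 3 is evaluated at a fixed regression function. It cannot be controlled uniformly as well.

**Theorem 4.** *If an invariant procedure has $\sup_\gamma r_n(\gamma)\le r$, then*

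$$\sup_\gamma E_\gamma t_N\ge\frac1{2r}\log\frac1{4P_0(A)}.$$

*In particular, an invariant procedure that is consistent and minimax-rate adaptive has $\sup_\beta EN/n\to\infty$. For the agreement rule with $\lambda>1$, $\sup_\beta EN$ is of exact order $n\log n$.*

In view of (12), the worst-case cost of the agreement rule has the smallest order allowed by its probability of overfitting.

**Proof of Theorem 4:** Take $\gamma^2=2r$. Then (10) gives $P_\gamma(A)\ge1/2$. Wald's information inequality gives

$$\tfrac12\gamma^2E_\gamma t_N\ge P_\gamma(A)\log\frac1{P_0(A)}-\log2,$$

which is the first assertion. Together with Theorem 1 and (12), it gives the lower bound of order $n\log n$.

For the upper bound, $\beta=0$ is covered by (9). Let $\beta\ne0$ and $k=\max(n,\lfloor\beta^{-2}\rfloor)$, and take $\tau$ as in (a). For $q>1$, Hölder's inequality applied to the likelihood ratio gives

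$$P(\tau>m)\le e^{(q-1)\beta^2S_m/2}P_0(\tau>m)^{1-1/q}.$$

By (9), a large fixed $q$ yields $P(\tau>m)\le C(n/m)^{1+\eta}$ for $n\le m\le k$ and some $\eta>0$. (When $k=n$ this bound is trivial.)

Let $K$ be a large constant. For $m\ge Kk\log k$, we have $\beta^2S_m\ge cm/k\ge8\log m$. Hence $P(\nu>m)\le P(F_m\le\log m)\le Ce^{-cm/k}$. Summing $P(N>m)$ over the three ranges of $m$,

$$EN\le Cn+CK(k\log k)(n/k)^{1+\eta}+Ck^{1-cK}\le Cn\log n.\qquad∎$$

## 5 Summary and concluding remarks

The incompatibility of pointwise-risk adaptation and minimax-rate adaptation depends on how the sample size is chosen. If disagreements between AIC and BIC are settled by further sampling, both properties hold, with every observation charged to the risk. The limiting overhead is at most 25.8% at each fixed regression function. In the simple model, any positive overhead suffices, and a large one brings the worst-case risk close to the minimax value.

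Slopes of order $n^{-1/2}$ remain difficult. With a fixed sample size, BIC discards them and its worst-case risk suffers. The agreement rule may instead need of order $n\log n$ observations, and it then delivers the accuracy that this larger sample allows. When no further data can be had, Yang's impossibility theorem applies unchanged.

Our results assume normal errors and a finite list of models, and the lower bounds in Theorems 3 and 4 concern invariant procedures. We have not found $r^*(\omega)$ at intermediate values of $\omega$, or the sharp constant in the $\omega^{-1/2}$ law.
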